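\documentclass[10pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hv}{\mathbf{H}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator\E{E}
\let\P\relax
\DeclareMathOperator\P{P}

\title{The Price of Mask-Density Rules in Saturated\\ Snapshot Compressive Imaging with Bounded Noise}
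\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Snapshot compressive imaging (SCI) sums $B$ masked frames on a sensor that clips at a threshold $T$. From an upper bound on the recovery error, Zhao and Jalali derived a design rule for Bernoulli masks: keep the density below one-half, and lower it as $T$ falls. This paper determines what that rule can cost and how far it can be improved. We consider scenes with entries in $[0,1]$ and norm-bounded noise added before clipping. A mask distribution is scored by its noise margin, the noise power below which well-separated scenes of a compressible class remain distinguishable on a large sensor. For large $B$, the optimal density of a suitable class approximates any prescribed values at finitely many thresholds. On the range $T_0\le T\le B$, with $\ln B\ll T_0\le B/2$, the best rule of the proposed form loses a factor $(1+o(1))\max\{4,B/T_0\}$ on the worst class, even when it is tuned to that class. In contrast, for every integer $1\le T_0\le B/2$, one explicit mask distribution that depends only on $B$ and $T_0$ loses at most
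\[
\Lambda=1+\sum_{k=T_0+1}^{B}\frac{2k-1}{k^2}\le 1+2\ln\frac{B}{T_0}
\]
against every frame-exchangeable binary mask distribution, on every class and at every threshold in the range. No scene-independent mask, binary or grayscale, achieves a smaller constant.
\end{abstract}

\section{Introduction}

A snapshot compressive imaging (SCI) camera multiplies each of $B$ frames by a mask and records their sum in one exposure~\cite{survey}. Opening more mask entries lifts the signal above the noise. It also drives bright pixels to the saturation threshold $T$, above which the sensor reports only that the threshold was reached. The designer has to balance these effects, usually before seeing the scene.

Zhao and Jalali~\cite{ZJsat} studied this balance for masks with independent $\Bern(p)$ entries. They bounded the error of a compression-based decoder under clipping and norm-bounded noise, and then minimized the noiseless bound over $p$. Their conclusion has two parts: the density should stay below $1/2$, and it should be a nondecreasing function of $T$. Their experiments on six videos agree with this rule.

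The minimizer of an upper bound need not be the best mask, so three questions remain. Does the best density obey the rule? If it does not, how much is lost by following the rule? How much of this loss can be avoided by leaving the Bernoulli family?

We answer these questions for a criterion that does not depend on a particular decoder. The \emph{noise margin} of a mask is the smallest noise power that can make two well-separated scenes produce the same clipped snapshot. Below the margin, the saturation-aware decoder of~\cite{ZJsat} succeeds. Above it, no decoder can tell the two scenes apart.

\noindent\textbf{Contributions.}
Scene entries lie in $[0,1]$, and the noise is bounded in norm and added before clipping. Let $T_0\le B/2$ be a positive integer, the lowest threshold of interest.
\begin{itemize}
\item We give a formula for the noise margin of random masks, with a two-sided finite-sample error bound for compressible classes (Theorem~\ref{thm:margin}).
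\item We show that, for large $B$, the optimal Bernoulli density can approximate arbitrary values at any finite set of thresholds (Theorem~\ref{thm:any}).
\item For $T_0/\ln B\to\infty$, we prove that the worst-case price of the rule of~\cite{ZJsat} on $[T_0,B]$ is $(1+o(1))\max\{4,B/T_0\}$, when the rule may be tuned to the class (Theorem~\ref{thm:rule}).
\item For all $B$ and $T_0$, we find the scene-independent mask with the smallest worst-case loss against frame-exchangeable binary masks tuned to the class. Its loss is exactly the constant $\Lambda$ of the abstract (Theorem~\ref{thm:blind}).
\end{itemize}
Thus a mask that knows neither the class nor the current threshold has a worst-case loss logarithmic in $B/T_0$. A monotone Bernoulli rule that knows both has a linear one.

\textbf{Notation.} Vectors and matrices are bold, $\one$ is the all-one vector, $(a)_+=\max\{a,0\}$, and $\ind\{\cdot\}$ is an indicator. For a scene $\xv\in[0,1]^{nB}$ with $n$ pixels, $\xv^j\in[0,1]^B$ lists the values of pixel $j$ over the frames. The \emph{weight} of a mask word $\dv\in[0,1]^B$ is $K=\sum_b d_b$. For a random variable $W$, $\|W\|_q=(\E|W|^q)^{1/q}$.

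\section{Related Work}

\subsection{Theory of SCI masks}

Compression-based analysis of SCI was introduced in~\cite{JY}. Binary masks without clipping were treated in~\cite{ZJmask}, where the error bound is minimized below $p=1/2$. That paper also reports empirical optima above $1/2$ for very small $B$. The closest work is~\cite{ZJsat}, from which we take the clipping model, the decoder and the design question. Both~\cite{ZJmask} and~\cite{ZJsat} optimize upper bounds, and neither compares the resulting mask with the best mask for the class.

\subsection{Saturation and exposure design}

Recovery from clipped measurements has been studied for sparse signals~\cite{laska,FN} and for frames~\cite{alharbi,abdalla}. Ratner and Schechner~\cite{RS} optimize multiplexing codes under saturation and photon noise. Varying the exposure across pixels is a standard way to extend dynamic range~\cite{NM}, and Qu, Chi and Chan~\cite{QCC} optimize such patterns for a given scene. Our mask also varies the exposure across pixels. What we add is the optimal exposure distribution for SCI, with a guarantee for every class of time-varying scenes.

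\subsection{Maximin design and competitive analysis}

Our loss is the reciprocal of a standardized maximin efficiency. For specific regression models, Braess and Dette~\cite{BD} obtain efficiencies of inverse logarithmic order by spreading design points on a logarithmic scale. The equalizing weights in Theorem~\ref{thm:blind}, and the summation by parts that proves them optimal, follow a pattern from online search and booking~\cite{EFKT,BQ}. The new ingredient is a thinning inequality for clipped sums (Lemmas~\ref{lem:support} and~\ref{lem:thin}). It reduces the design problem for all signal classes to such a one-dimensional problem.

\section{Problem Statement}

\subsection{Saturated SCI Model}

Let $B\ge2$ and $0<T\le B$. Pixel $j$ has a mask word $\dv^j\in[0,1]^B$, and $(\Hv\xv)_j=\ip{\dv^j}{\xv^j}$. The sensor records
\begin{equation}
\yv_T=\clip(\Hv\xv+\zv;T),\qquad \clip(a;T)=\min\{a,T\}\ \text{entrywise}.
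\label{eq:model}
\end{equation}
The peak intensity $\rho/2$ of~\cite{ZJsat} is normalized to $1$. The \emph{power} of the noise is $\|\zv\|_2^2/n$. Subject to a bound on its power, the noise is arbitrary and may depend on the masks. As in the algorithm and experiments of~\cite{ZJsat}, a pixel counts as saturated when $y_{T,j}=T$. (The theorem of~\cite{ZJsat} defines the saturated set from the noiseless sums.)

For a compact class $\Qc\subset[0,1]^{nB}$, the saturation-aware decoder of~\cite{ZJsat}, run over $\Qc$, is
\begin{equation}
\hat\xv\in\arg\min_{\cv\in\Qc}\ \sum_{j:\,y_{T,j}<T}\big(y_{T,j}-(\Hv\cv)_j\big)^2+\sum_{j:\,y_{T,j}=T}\big(T-(\Hv\cv)_j\big)_+^2 .
\label{eq:csp}
\end{equation}
Its objective is the smallest $\|\zv\|_2^2$ with which $\cv$ can produce $\yv_T$. The \emph{error} of a decoder is $\|\hat\xv-\xv\|_2^2/(nB)$.

\subsection{Noise Margin}

A \emph{task} consists of $n$, a compact class $\Qc$, and a resolution $\Delta>0$ such that
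\[
\Pc=\{(\xv,\xv')\in\Qc^2:\|\xv-\xv'\|_2^2\ge nB\Delta\}
\]
is nonempty. For the finite classes that we construct, $\Delta$ is always so small that $\Pc$ contains all distinct pairs. The task is then exact recovery. The noise margin of $\Hv$ is
\[
N(\Hv,T)=\min\Big\{\tfrac1n\max\{\|\zv\|_2^2,\|\zv'\|_2^2\}:\ (\xv,\xv')\in\Pc,\ \clip(\Hv\xv+\zv;T)=\clip(\Hv\xv'+\zv';T)\Big\}.
\]
The usual diameter argument of optimal recovery~\cite{MR} gives its meaning. Suppose that all noise vectors of power at most $\sigma^2$ are allowed.
\begin{itemize}
\item If $\sigma^2<N(\Hv,T)$, then \eqref{eq:csp} has error below $\Delta$ on all of $\Qc$. Indeed, both $\xv$ and $\hat\xv$ produce $\yv_T$ with noise power at most $\sigma^2$, so $(\xv,\hat\xv)\notin\Pc$.
\item If $\sigma^2\ge N(\Hv,T)$, then two scenes forming a pair in $\Pc$ share an observation. Every decoder has error at least $\Delta/4$ on one of them.
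\end{itemize}

Now let the words $\dv^j$ be drawn independently from a law $\pi$ on $[0,1]^B$. For $\lambda\in[0,1]$, define
\begin{align}
c_{\lambda,T}(a,b)&=\min\big\{\lambda(1-\lambda)(a-b)^2,\ \lambda(T-a)_+^2+(1-\lambda)(T-b)_+^2\big\},\label{eq:c}\\
V(\pi,T)&=\min_{(\xv,\xv')\in\Pc}\ \max_{\lambda\in[0,1]}\ \frac1n\sum_{j=1}^n\E_{\dv\sim\pi}\,c_{\lambda,T}\big(\ip{\dv}{\xv^j},\ip{\dv}{\xv'^j}\big).\label{eq:V}
\end{align}
We call $V(\pi,T)$ the noise margin of $\pi$, a name that Theorem~\ref{thm:margin} justifies. For independent $\Bern(p)$ entries we write $V(p,T)$, and we set $V^*(T)=\max_{p\in[0,1]}V(p,T)$.

\subsection{Density Rules}

Fix an integer $1\le T_0\le B/2$, and let $\tau=T_0/B$. A \emph{rule} is a function $p:[T_0,B]\to[0,1]$. Its \emph{loss} on a task is
\[
\sup_{T_0\le T\le B}\frac{V^*(T)}{V(p(T),T)}.
\]
The rules recommended in~\cite{ZJsat} are nondecreasing and take values in $[0,1/2]$.

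\section{Theoretical Analysis}

The first result shows that \eqref{eq:V} is the margin of a typical mask.

\begin{theorem}\label{thm:margin}
Consider a task and a finite codebook $\Cc\subset[0,1]^{nB}$ that approximates every scene of $\Qc$ with error at most $\delta$. Draw the mask words independently from $\pi$. For $0<T\le B$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
|N(\Hv,T)-V(\pi,T)|\le\xi\triangleq B^2\left(4\sqrt\delta+\frac3n+\sqrt{\frac{\ln(2n|\Cc|^2/\eta)}{32n}}\right).
\]
\end{theorem}

For fixed $B$ and $\eta$, the term $\xi$ vanishes as $n\to\infty$ if $\delta\to0$ and $\ln|\Cc|=o(n)$. For a finite class, take $\Cc=\Qc$ and repeat every pixel equally often. This leaves $V$ unchanged and makes $\xi$ arbitrarily small. All examples below therefore describe the actual margins of large sensors.

The next theorem shows that the optimal density need not be monotone or stay below $1/2$.

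\begin{theorem}\label{thm:any}
Let $1\le T_1<\dots<T_M$, let $p_1,\dots,p_M\in(0,1]$, and let $\gamma>0$. For every sufficiently large $B$, there is a class of $M+1$ scenes such that, for each $i$, every maximizer of $p\mapsto V(p,T_i)$ lies within $\gamma$ of $p_i$.
\end{theorem}

A rule may miss the optimum and still lose little. We now find the worst-case loss. Set
\begin{equation}
\epsilon=\sqrt{8\ln B/T_0}.
\label{eq:eps}
\end{equation}
In Theorems~\ref{thm:rule} and~\ref{thm:blind}, $o(1)$ denotes a term that tends to zero as $\epsilon\to0$, uniformly in everything else. Note that $\epsilon\to0$ forces $T_0,B\to\infty$.

\begin{theorem}\label{thm:rule}
Let $T_0\le B/2$ be an integer with $\epsilon\le1/2$.
\begin{enumerate}
\item[(i)] Every task has a nondecreasing rule with values in $[0,1/2]$ and loss at most $(1-\epsilon)^{-6}\max\{4,1/\tau\}$.
\item[(ii)] There is a class of two scenes on which every nondecreasing rule has loss at least $(1-o(1))/\tau$. There is another on which every rule with values in $[0,1/2]$ has loss at least $4-o(1)$.
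\item[(iii)] For even $B$, there is a class of two scenes with the same temporal mean frame on which every nondecreasing rule with values in $[0,1/2]$ has loss at least $(1-o(1))/\big(2\sqrt{\tau(1-\tau)}\big)$.
\item[(iv)] Among rules that do not depend on the task, the smallest worst-case loss is $(1+o(1))/\tau^2$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) match, including the leading constant. The first example in (ii) has a small dark region and a large bright one. At the lowest threshold, it is best to give up the bright region and open the mask fully for the dark one. At higher thresholds, it is best to close the mask just enough to keep the bright region unsaturated. A nondecreasing rule either starts with too little light, or later passes through densities that saturate the bright region. Part (iii) shows that the loss remains unbounded as $\tau\to0$ when the two scenes differ only in their temporal variation.

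\section{Scene-Independent Mask Design}

A Bernoulli mask gives nearly the same weight to all pixels when $pB$ is large. Spreading the weights out removes most of the loss. Let $\pi_k$ be the uniform law on binary words of weight $k$. A binary law is \emph{exchangeable} if it is invariant under permutations of the frames, that is, if it is a mixture of $\pi_0,\dots,\pi_B$. All Bernoulli laws are exchangeable. Define
\begin{equation}
\Lambda=1+\sum_{k=T_0+1}^B\frac{2k-1}{k^2},\qquad
\pi^\star=\frac1\Lambda\Big(\pi_{T_0}+\sum_{k=T_0+1}^B\frac{2k-1}{k^2}\,\pi_k\Big).
\label{eq:star}
\end{equation}
To generate this mask, each pixel draws a weight $k$ and opens $k$ uniformly chosen frames. Since $\frac{2k-1}{k^2}\le2\ln\frac{k}{k-1}\le\frac{2k-1}{k^2}+\frac3{k(k-1)}$, we have
\[
1+2\ln(1/\tau)-3/T_0\le\Lambda\le1+2\ln(1/\tau).
\]

\begin{theorem}\label{thm:blind}
Let $1\le T_0\le B/2$ be an integer.
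\begin{enumerate}
\item[(i)] For every task, every $T\in[T_0,B]$ and every exchangeable binary law $\pi$,
\[
V(\pi^\star,T)\ge V(\pi,T)/\Lambda .
\]
\item[(ii)] For every law $\pi$ on $[0,1]^B$,
\[
\inf_{\Qc}\ \frac{V(\pi,T_0)}{\max_m V(\pi_m,T_0)}\le\frac1\Lambda,
\]
where $\Qc$ ranges over classes of two constant scenes. Equality requires the weight $K$ to have the same distribution under $\pi$ as under $\pi^\star$. The inequality also holds with $N(\Hv,T_0)$ in the numerator, for any fixed masks with entries in $[0,1]$.
\item[(iii)] If the denominator in (ii) is replaced by $V^*(T_0)$, the infimum is at most $(1+o(1))/\Lambda$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:recovery}
In the setting of Theorem~\ref{thm:margin}, let $T\in[T_0,B]$. Draw $\Hv^\star$ from $\pi^\star$ and $\Hv$ from an exchangeable binary law. With probability at least $1-2\eta$, the following holds. If some decoder using $\Hv$ has error below $\Delta/4$ on $\Qc$ for all noise of power at most $\sigma^2$, then \eqref{eq:csp} using $\Hv^\star$ has error below $\Delta$ on $\Qc$ for all noise of power at most $\sigma^2/\Lambda-2\xi$.
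\end{corollary}

Table~\ref{tab:summary} collects the three sharp results.

\begin{table}[h]
\centering
\caption{Smallest worst-case loss against the best Bernoulli density on $[T_0,B]$, up to a factor $1+o(1)$, for $\ln B\ll T_0\le B/2$.}
\label{tab:summary}
\begin{tabular}{@{}lccc@{}}
\toprule
Design & Knows the class & Knows $T$ & Loss\\
\midrule
Any Bernoulli rule & no & yes & $(B/T_0)^2$\\
Nondecreasing Bernoulli rule with $p\le1/2$ & yes & yes & $\max\{4,B/T_0\}$\\
Any mask law (attained by $\pi^\star$) & no & no & $1+2\ln(B/T_0)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Examples}

\subsection{Two-Tone Scenes}\label{sec:twotone}

For rational $h\in[0,1]$, let $\Qc_h=\{\xv,\xv+\frac1B\one\}$. A fraction $h$ of the pixels is dark, with $\xv^j=\mathbf 0$. The others are bright, with $\xv^j=(1-\frac1B)\one$. Under a binary word of weight $K$, the two measurements differ by $K/B$. They lie in $[0,1]$ at a dark pixel and in $[K-1,K]$ at a bright one.

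The cost \eqref{eq:c} is at most $\lambda(1-\lambda)(a-b)^2$. It equals this value if $a,b\le T$, and it vanishes if $a,b\ge T$; see \eqref{eq:root} below. Hence, for a binary law $\pi$ and $T\ge1$,
\begin{equation}
\E\Big[\frac{K^2}{B^2}\big(h+(1-h)\ind\{K\le T\}\big)\Big]\le4V(\pi,T)\le\E\Big[\frac{K^2}{B^2}\big(h+(1-h)\ind\{K<T+1\}\big)\Big].
\label{eq:twotone}
\end{equation}
The two sides agree for integer $T$.

\subsection{Eight Frames}

The experiments of~\cite{ZJsat} use $B=8$ and $T\in\{2,4,6\}$. On $\Qc_{1/13}$, the margin is proportional to $\E[K^2(1+12\,\ind\{K\le T\})]$. At $T=2$ the integrand has its unique maximum, $64$, at $K=8$, so the optimal density is $1$. At $T=4$ the density $1/2$ gives $99.75>64$. Stronger saturation therefore calls for a denser mask.

For $B=8$ and $T_0=2$, we have $\Lambda<3.16$. Compare a Bernoulli mask with the best constant-weight mask at $T=2$. On $\Qc_1$ it loses $64/(8p+56p^2)$, which exceeds $4.8$ for $p\le0.42$. On $\Qc_0$ it loses $4/\big(8p(1-p)^7+112p^2(1-p)^6\big)$, which exceeds $4.8$ for $p\ge0.42$. So $\pi^\star$ has a better worst case than every fixed density already at this size.

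\subsection{The Minimizer of the Earlier Bound}

Corollary~4.2 of~\cite{ZJsat} is formally a statement about the minimizer of their bound. Its monotonicity claim also fails. With $\rho=2$, no noise and $\delta=0$, that bound reads
\[
4\sqrt{\frac{\epsilon_1}{2p(1-p)}}+2\sqrt{\frac{(p_s+\epsilon_2)(B-T)(5B-T)}{p(1-p)B}},
\]
where $p_s$ is the expected fraction of saturated pixels and $\epsilon_1,\epsilon_2>0$ are free. Fix $\epsilon_1$ and a rational $\epsilon_2<1$. Let a fraction $\epsilon_2$ of the pixels equal $\one$, and let the others be zero. Then $p_s=\epsilon_2\P(K\ge T)$. As $B\to\infty$ with $T/B<1$ fixed, the squared bound is proportional to
\[
\frac{1+\P(K\ge T)+o(1)}{p(1-p)},
\]
with $o(1)$ uniform in $p$.

For $T=B/4$, this tends to $6.25$ at $p=0.2$ and is at least $8-o(1)$ for $p\ge0.3$. For $T=B/10$, it tends to $8$ at $p=1/2$. It is eventually above $9$ for $p\le0.12$ and above $8.3$ for $0.12\le p\le0.4$. For large $B$, the minimizer is therefore below $0.3$ at $T=B/4$ and above $0.4$ at $T=B/10$.

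\section{Proofs of Main Theory}

We start with two properties of the cost \eqref{eq:c}. The equation $\clip(a+z;T)=\clip(b+z';T)$ holds exactly when $a+z=b+z'$ or both arguments are at least $T$. Minimizing in each case gives
\begin{equation}
c_{\lambda,T}(a,b)=\min\{\lambda z^2+(1-\lambda)z'^2:\ \clip(a+z;T)=\clip(b+z';T)\}.
\label{eq:variational}
\end{equation}
For $a,b,T\in[0,B]$, the minimum is attained with $|z|,|z'|\le B$. Next, for $a\le b$ and $0<\lambda<1$,
\begin{equation}
\sqrt{c_{\lambda,T}(a,b)}=\sqrt{\lambda(1-\lambda)}\,\min\{b-a,\ \kappa(T-a)_+\},\qquad\kappa=(1-\lambda)^{-1/2}\ge1.
\label{eq:root}
\end{equation}
For $b\ge T$ this is the definition. For $b<T$, we have $b-a\le T-a$, so the first term is the smaller one in both \eqref{eq:c} and \eqref{eq:root}. Finally, $c_{\lambda,T}$ is nondecreasing in $T$, and $c_{\lambda,T}(a,b)=c_{1-\lambda,T}(b,a)$.

\subsection{Proof of Theorem~\ref{thm:margin}}

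Fix $\Hv$ and a pair $(\xv,\xv')$. Let $S(\lambda)=\sum_jc_{\lambda,T}((\Hv\xv)_j,(\Hv\xv')_j)$. Let $R$ be the minimum of $\max\{\|\zv\|_2^2,\|\zv'\|_2^2\}$ over noise pairs that make the two observations equal. We claim that
\begin{equation}
\max_\lambda S(\lambda)\le R\le\max_\lambda S(\lambda)+B^2 .
\label{eq:gap}
\end{equation}
The first inequality follows from \eqref{eq:variational}. The second is a duality-gap estimate of the kind in~\cite{AE}, and we prove it directly.

Restrict the feasible noise pairs to entries in $[-B,B]$. They form a compact set that is a product over the pixels, and the minimum of $\lambda\|\zv\|_2^2+(1-\lambda)\|\zv'\|_2^2$ on this set is $S(\lambda)$. Put $D=\|\zv\|_2^2-\|\zv'\|_2^2$. The set of $\lambda$ that have a minimizer with $D\ge0$ is closed and contains $0$. The set of $\lambda$ that have a minimizer with $D\le0$ is closed and contains $1$. These sets cover $[0,1]$, so they share a point $\lambda$.

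Pass from one of its two minimizers to the other, one pixel at a time. Each intermediate pair is a minimizer, and each step changes $D$ by at most $2B^2$. Some minimizer therefore has $|D|\le B^2$, which proves \eqref{eq:gap}.

It remains to compare $S(\lambda)/n$ with its mean, uniformly in the pair and in $\lambda$. On $[0,B]^2$, the cost is $2\lambda B$-Lipschitz in $a$, $2(1-\lambda)B$-Lipschitz in $b$, and $B^2$-Lipschitz in $\lambda$. If $\cv$ is the codeword of $\xv$, then $\frac1n\|\Hv(\xv-\cv)\|_1\le\frac1n\|\xv-\cv\|_1\le B\sqrt\delta$. Replace both scenes by codewords and round $\lambda$ to $\{1/n,\dots,1\}$. This changes each of $S(\lambda)/n$ and its mean by at most $2B^2\sqrt\delta+B^2/n$.

There are at most $n|\Cc|^2$ rounded triples. For each one, the summands are independent and lie in $[0,B^2/4]$. By Hoeffding's inequality, their average deviates from its mean by more than $t$ with probability at most $2\exp(-32nt^2/B^4)$. A union bound and \eqref{eq:gap} complete the proof. \qed

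\subsection{Proof of Theorem~\ref{thm:any}}

Let $A=T_M/\min_ip_i$. Choose $\zeta>0$ so small that
\begin{equation}
T_i^{3/2}\big(\sqrt{T_l/T_i}+\sqrt{T_i/T_l}\big)\ge2T_i^{3/2}+\zeta\qquad\text{for all }l\ne i.
\label{eq:zeta}
\end{equation}
For $\alpha\ge0$, define
\[
F_i(\alpha)=T_i^{1/2}\min\{\alpha,A\},\qquad
G_i(\alpha)=T_i^{-1/2}\min\{\alpha,A\}^2+\zeta\min\{\alpha p_i/T_i,1\}^3 .
\]
These functions are continuous and nondecreasing, and they are constant for $\alpha\ge A$.

The sensor consists of $M$ blocks. Each pixel has a level in $[0,A]$ and is of type \emph{flash} or \emph{glow}. For every $\alpha$, block $i$ has $\lfloor BF_i(\alpha)\rfloor$ flash pixels and $\lfloor BG_i(\alpha)\rfloor$ glow pixels of level at most $\alpha$. In scene $0$, a pixel of level $\alpha$ equals $(\alpha/B)\one$. Scene $i$ differs from scene $0$ only on block $i$. There it adds $1/B$ to the first frame of each flash pixel, and $1/B^2$ to every frame of each glow pixel. All entries lie in $[0,1]$ once $B\ge A+1$.

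For $l\ne i$, the pair of scenes $(i,l)$ agrees with the pair $(i,0)$ on block $i$. Costs are nonnegative, so only the pairs $(i,0)$ matter in \eqref{eq:V}.

Fix $T\in\{T_1,\dots,T_M\}$. At a pixel of level $\alpha$ in block $i$, let $a,b$ be the measurements of scenes $i$ and $0$. Then $B^2(a-b)^2\le1$. Its mean is $p$ for a flash pixel and $p^2+O(1/B)$ for a glow pixel. By Chebyshev's inequality, $|K/B-p|\le B^{-1/3}$ with probability at least $1-B^{-1/3}$. On this event, $a$ and $b$ are within $\varrho=AB^{-1/3}+1/B$ of $\alpha p$. The pixel then has cost $\lambda(1-\lambda)(a-b)^2$ if $\alpha p\le T-\varrho$, and cost zero if $\alpha p\ge T+\varrho$.

Other pixels exist only if $p\ge(T-\varrho)/A$. Their levels lie in an interval of length at most $2\varrho A/(T-\varrho)$, so there are $o(B)$ of them. Summing over pixels shows that, as $B\to\infty$,
\[
4nB\,V(p,T)\longrightarrow\min_if_i(p,T)\qquad\text{uniformly in }p\in[0,1],
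\]
where $f_i(0,T)=0$ and
\begin{align*}
f_i(p,T)&=pF_i(T/p)+p^2G_i(T/p)\\
&=T_i^{1/2}\min\{T,Ap\}+T_i^{-1/2}\min\{T,Ap\}^2+\zeta\min\{p^2,(p_iT/T_i)^3/p\}.
\end{align*}

At $T=T_i$, the first two terms are maximal for all $p\ge T_i/A$, a range that contains $p_i$. The third term is maximal only at $p_i$. So $f_i(\cdot,T_i)$ has the unique maximizer $p_i$, with value $2T_i^{3/2}+\zeta p_i^2$. By \eqref{eq:zeta}, $f_l(p_i,T_i)$ is at least this value for every $l\ne i$. The continuous function $\min_lf_l(\cdot,T_i)$ therefore also has the unique maximizer $p_i$, and uniform convergence gives the claim. \qed

\subsection{Thinning Inequalities}

Fix $\sv,\sv'\in[0,1]^B$ and $\lambda\in[0,1]$, and write
\[
c_T(\dv)=c_{\lambda,T}(\ip{\dv}{\sv},\ip{\dv}{\sv'}),\qquad v(\pi,T)=\E_{\dv\sim\pi}c_T(\dv).
\]
For Bernoulli laws we write $v(p,T)$. Suppose that $v(\pi,T)\ge C\,v(\pi',T')$ for all $\sv,\sv',\lambda$. By \eqref{eq:V}, the same inequality then holds for $V$ on every task. We use this without further comment.

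The function $\sqrt{c_T}$ need not be convex in the mask word. The next lemma provides a supporting linear function on a half-space, which is enough for Jensen's inequality.

\begin{lemma}\label{lem:support}
Let $\dv\in\{0,1\}^B$ satisfy $c_T(\dv)>0$. There are $\uv\in\mathbb R^B$ and $\gv\in[0,1]^B$ with $\ip{\dv}{\uv}=\sqrt{c_T(\dv)}$ and $\ip{\dv}{\gv}\le T$ such that, for all $\ev\in\{0,1\}^B$ and $T'>0$,
\[
\ip{\ev}{\gv}\le T'\quad\Longrightarrow\quad\sqrt{c_{T'}(\ev)}\ge\ip{\ev}{\uv}.
\]
\end{lemma}

\begin{proof}
Let $a=\ip{\dv}{\sv}$ and $b=\ip{\dv}{\sv'}$. Since the cost is positive, $0<\lambda<1$. By symmetry we may assume $a<b$, and then $a<T$. With $\kappa$ as in \eqref{eq:root}, put
\[
\psi=\min\{b-a,\kappa(T-a)\},\qquad\wv=\frac{a+\psi}{b}\,\sv'-\sv,\qquad\uv=\sqrt{\lambda(1-\lambda)}\,\wv,\qquad\gv=\sv+\wv/\kappa .
\]
We have $0<(a+\psi)/b\le1$. The vector $\gv$ is a convex combination of $\sv$ and $\frac{a+\psi}{b}\sv'$, so it lies in $[0,1]^B$. Also $\ip{\dv}{\wv}=\psi$. This gives $\ip{\dv}{\uv}=\sqrt{c_T(\dv)}$ and $\ip{\dv}{\gv}=a+\psi/\kappa\le T$.

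Let $\ip{\ev}{\gv}\le T'$. We may assume $\ip{\ev}{\wv}>0$. Since $\wv\le\sv'-\sv$ entrywise, $\ip{\ev}{\sv'}-\ip{\ev}{\sv}\ge\ip{\ev}{\wv}>0$. The hypothesis on $\gv$ says that $\kappa(T'-\ip{\ev}{\sv})\ge\ip{\ev}{\wv}$. Now apply \eqref{eq:root}.
\end{proof}

\begin{lemma}\label{lem:thin}
For all $T>0$, integers $1\le k\le m\le B$, and $p,\theta\in[0,1]$,
\[
v(\pi_k,T)\ge(k/m)^2\,v(\pi_m,T),\qquad v(\theta p,T)\ge\theta^2\,v(p,T).
\]
\end{lemma}

\begin{proof}
Fix $\dv$ with $c_T(\dv)>0$. Let $\ev\le\dv$ be a random binary word with $\E\ev=\theta\dv$. Then $\ip{\ev}{\gv}\le\ip{\dv}{\gv}\le T$ always holds, so Lemma~\ref{lem:support} gives
\[
\E c_T(\ev)\ge\big(\E\sqrt{c_T(\ev)}\big)^2\ge\theta^2c_T(\dv).
\]
This is trivial when $c_T(\dv)=0$. For the first claim, draw $\dv\sim\pi_m$ and keep $k$ of its ones uniformly at random. For the second, draw a $\Bern(p)$ word and keep each one independently with probability $\theta$.
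\end{proof}

To lower the threshold together with the density, we need two standard estimates. Assume $\epsilon\le1/2$ in \eqref{eq:eps}. Then $B\ge2T_0\ge64\ln B$, so $T_0\ge4$, $\epsilon T_0\ge2$ and $8B^{-3/2}\le\epsilon$.

First, let $X$ be a sum of independent $[0,1]$-valued variables, and let $t\ge T_0$. Since $e^{-\epsilon^2t/2}\le B^{-4}$, the Chernoff bounds give
\begin{equation}
\P(X\ge t)\le B^{-4}\ \text{ if }\E X\le(1-\epsilon)t,\qquad
\P(X\le t)\le B^{-4}\ \text{ if }(1-\epsilon)\E X\ge t.
\label{eq:chernoff}
\end{equation}

Second, let $W=\sum_be_bu_b$ with independent $e_b\sim\Bern(\theta)$, where $q=\theta(1-\theta)\ge1/B$. The variable $Z=W-\E W$ satisfies
\[
\E Z^4=3(\E Z^2)^2+q(1-6q)\sum_bu_b^4\le\max\{3,1/q-3\}(\E Z^2)^2\le B(\E Z^2)^2.
\]
The triangle inequality and H\"older's inequality $\|W\|_2^3\le\|W\|_1\|W\|_4^2$ now give
\begin{equation}
\|W\|_4^2\le2\sqrt B\,\|W\|_2^2,\qquad\|W\|_2\le2\sqrt B\,\|W\|_1 .
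\label{eq:moments}
\end{equation}

\begin{lemma}\label{lem:scale}
Let $\epsilon\le1/2$, $\omega=(1-\epsilon)^{-3}$ and $T_0\le T\le B$.
\begin{enumerate}
\item[(a)] For every $p\in[0,1]$, \ $\omega\,v\big((1-\epsilon)pT_0/T,\,T_0\big)\ge(T_0/T)^2\,v(p,T)$.
\item[(b)] For $\bar p(T)=(1-\epsilon)\min\{T/B,1/2\}$, \ $\omega\,v(\bar p(T),T)\ge\min\{2T/B,1\}^2\,v(1/2,B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\theta=(1-\epsilon)T_0/T$, so that $\theta(1-\theta)\ge\epsilon T_0/(2B)\ge1/B$. Fix $\dv$ with $c_T(\dv)>0$, and take $\uv,\gv$ from Lemma~\ref{lem:support}. Form $\ev$ by keeping each one of $\dv$ independently with probability $\theta$, and let $W=\ip{\ev}{\uv}$.

By \eqref{eq:chernoff}, the event $\mathcal E=\{\ip{\ev}{\gv}>T_0\}$ has probability at most $B^{-4}$. Since $\E W=\theta\sqrt{c_T(\dv)}\ge0$, we have $\|W\|_1\le2\E W_+$. By Cauchy--Schwarz and \eqref{eq:moments},
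\[
\E[W_+\ind\{\mathcal E\}]\le B^{-2}\|W\|_2\le4B^{-3/2}\E W_+ .
\]
Outside $\mathcal E$, Lemma~\ref{lem:support} gives $\sqrt{c_{T_0}(\ev)}\ge W_+$. Hence $\E\sqrt{c_{T_0}(\ev)}\ge(1-4B^{-3/2})\theta\sqrt{c_T(\dv)}$, and so $\E c_{T_0}(\ev)\ge(1-\epsilon)\theta^2c_T(\dv)$. Average over $\dv$.

(b) Let $p=\bar p(T)$, so that $p(1-p)\ge T_0/(4B)\ge1/B$. For a $\Bern(p)$ word, let $W=\sqrt{\lambda(1-\lambda)}\ip{\dv}{\sv'-\sv}$. Then $v(p,B)=\E W^2$, and $c_T(\dv)=W^2$ whenever $K\le T$. By \eqref{eq:chernoff} and \eqref{eq:moments},
\[
\E[W^2\ind\{K>T\}]\le B^{-2}\|W\|_4^2\le\epsilon\E W^2 .
\]
Thus $v(p,T)\ge(1-\epsilon)v(p,B)$. Lemma~\ref{lem:thin} gives $v(p,B)\ge4p^2v(1/2,B)$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rule}}

\textbf{Part (i).} Let $V_0=V(1/2,B)$. With $\wv=\sv'-\sv$,
\[
v(p,B)=\lambda(1-\lambda)\big[p(1-p)\|\wv\|_2^2+p^2\ip{\one}{\wv}^2\big].
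\]
This shows that $V_0>0$ and that $V(p,T)\le V(p,B)\le V_0$ for $p\le1/2$. For $p\ge1/2$, Lemma~\ref{lem:thin} gives $V(p,T)\le4V(1/2,T)$. Therefore
\begin{equation}
V^*(T)\le\max\{V_0,4V(1/2,T)\}\le4V_0 .
\label{eq:cap}
\end{equation}
We choose the rule according to the ratio $r=V^*(T_0)/(4V_0)$.

If $r\le\tau$, use the rule $\bar p$ of Lemma~\ref{lem:scale}(b). For $T\ge B/2$, it loses at most $4\omega$ by \eqref{eq:cap}. For $T\le B/2$, Lemma~\ref{lem:scale}(a) gives $V^*(T)\le\omega(T/T_0)^2V^*(T_0)$. Hence
\[
\frac{V^*(T)}{V(\bar p(T),T)}\le\omega^2\,\frac{(T/T_0)^2\,4rV_0}{(2T/B)^2V_0}=\frac{\omega^2r}{\tau^2}\le\frac{\omega^2}\tau .
\]

If $r>\tau$, let $p_0$ be optimal at $T_0$, and use the constant rule $\min\{p_0,1/2\}$. When $p_0\le1/2$, we have $V(p_0,T)\ge V^*(T_0)=4rV_0$, so the loss is at most $1/r$. When $p_0>1/2$, we have $V(1/2,T)\ge V(1/2,T_0)\ge V^*(T_0)/4=rV_0$. The first inequality in \eqref{eq:cap} then bounds the loss by $\max\{1/r,4\}$.

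\textbf{Part (ii).} Let $\beta=(1+1/T_0)/(1-\epsilon)=1+o(1)$. On the class $\Qc_h$, for $T\ge T_0$, \eqref{eq:twotone} and \eqref{eq:chernoff} give
\begin{equation}
\begin{aligned}
hp^2\le4V(p,T)&\le p^2+p/B&&\text{for all }p,\\
4V(p,T)&\ge p^2-B^{-4}&&\text{if }pB\le(1-\epsilon)T,\\
4V(p,T)&\le h(p^2+p/B)+B^{-4}&&\text{if }pB\ge\beta T.
\end{aligned}
\label{eq:three}
\end{equation}
Every nondecreasing rule satisfies one of the following:
\[
\text{(I)}\ \ p(T_0)B<\beta T_0;\qquad\qquad\text{(II)}\ \ \beta T\le p(T)B<\beta^2T\ \text{ for some }T\in[T_0,B].
\]
Indeed, suppose that (I) fails, and consider $T=T_0,\beta T_0,\beta^2T_0,\dots$. As long as $p(T)B\ge\beta T$, the next threshold is at most $B$. So there is a $T$ in this sequence at which the inequality holds, while it fails at $\beta T$. Then $\beta T\le p(T)B\le p(\beta T)B<\beta^2T$.

Take $h=\tau$. In case (I), \eqref{eq:three} gives $4V(p(T_0),T_0)\le(1+o(1))\tau^2$, whereas $4V(1,T_0)\ge\tau$. In case (II), put $t=T/B$. Since $B^{-4}=o(\tau^3)$ and $t\ge\tau$,
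\[
4V(p(T),T)\le(1+o(1))\tau t^2,\qquad4V((1-\epsilon)t,T)\ge(1-o(1))t^2 .
\]
In both cases the loss is at least $(1-o(1))/\tau$.

For the second claim, take $h=1$. Then $4V(1,T)=1$, while $4V(p,T)\le\frac14+\frac1{2B}$ for $p\le1/2$.

\textbf{Part (iii).} Let $\wv=(1,0,1,0,\dots,1,0)$. On a fraction $h$ of the pixels, let the two scenes equal $\wv/B$ and $(\one-\wv)/B$. On the other pixels, add $(1-\frac1B)\one$ to both of these vectors. The scenes have the same temporal mean.

Their measurements lie in the same intervals as in Section~\ref{sec:twotone}. The squared difference is at most $1$ and has mean $q(p)/B$, where $q(p)=p(1-p)$. As in \eqref{eq:three}, we obtain
\[
\begin{aligned}
hq(p)\le4BV(p,T)&\le q(p)&&\text{for all }p,\\
4BV(p,T)&\ge q(p)-B^{-3}&&\text{if }pB\le(1-\epsilon)T,\\
4BV(p,T)&\le hq(p)+B^{-3}&&\text{if }pB\ge\beta T.
\end{aligned}
\]
Choose a rational $h=(2+o(1))\sqrt{q(\tau)}$ with $h\le1$.

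In case (I), $q(p(T_0))\le\beta q(\tau)$, while $4BV(1/2,T_0)\ge h/4$. The loss is at least $h/(4\beta q(\tau))$. In case (II), $\tau\le t\le p(T)\le1/2$. Hence $q(p(T))\le\beta^2q(t)$, $q((1-\epsilon)t)\ge(1-\epsilon)q(t)$, and $B^{-3}=o(hq(t))$. The loss is at least $(1-o(1))/h$. Both bounds equal $(1-o(1))/(2\sqrt{q(\tau)})$.

\textbf{Part (iv).} By Lemma~\ref{lem:scale}(b), the constant rule $\bar p(T_0)$ has margin at least $4\tau^2V_0/\omega$ at every $T\ge T_0$. By \eqref{eq:cap}, its loss is at most $\omega/\tau^2$.

Conversely, consider any rule at $T=T_0$, and use \eqref{eq:three}. If $p(T_0)B<\beta T_0$, then on $\Qc_1$ it has $4V\le(1+o(1))\tau^2$, while $4V^*\ge1$. Otherwise, on $\Qc_0$ it has $4V\le B^{-4}\le\tau^4$, while $4V^*\ge(1-o(1))\tau^2$. \qed

\subsection{Proof of Theorem~\ref{thm:blind}}

\textbf{Part (i).} Write $v_k=v(\pi_k,T)$. For $m\ge T_0$, drop the terms with $k>m$ in \eqref{eq:star} and apply Lemma~\ref{lem:thin}:
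\[
\Lambda\,v(\pi^\star,T)\ge v_{T_0}+\sum_{k=T_0+1}^m\frac{2k-1}{k^2}v_k\ge\frac{v_m}{m^2}\Big(T_0^2+\sum_{k=T_0+1}^m(2k-1)\Big)=v_m .
\]
For $m\le T_0$, no noiseless measurement exceeds $T$. Let $\wv=\sv'-\sv$, and let $\bar w$ be the mean of its entries. The variance formula for sampling without replacement gives
\[
v_m=\lambda(1-\lambda)\Big[\frac{m(B-m)}{B(B-1)}\|\wv-\bar w\one\|_2^2+m^2\bar w^2\Big].
\]
Since $T_0\le B/2$, this is at most $v_{T_0}$. Thus $\Lambda v(\pi^\star,T)\ge v_m$ for all $m$, and so $\Lambda v(\pi^\star,T)\ge v(\pi,T)$ for every mixture $\pi$ of the $\pi_m$.

\textbf{Part (ii).} Fix $m\in\{T_0,\dots,B\}$ and $0<\nu<\tau$. Consider the two constant scenes with values $T_0/m$ and $T_0/m-\nu$. Then $V(\pi_m,T_0)=\nu^2m^2/4$, and
\begin{equation}
V(\pi,T_0)\le\frac{\nu^2}4\,\E\big[K^2\,\ind\{K(T_0/m-\nu)<T_0\}\big].
\label{eq:const}
\end{equation}
As $\nu\downarrow0$, the expectation tends to $J_m=\E[K^2\ind\{K\le m\}]$. The infimum in (ii) is therefore at most $\alpha=\min_mJ_m/m^2$. Summation by parts gives
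\begin{align*}
1&=\P(K\le T_0)+\sum_{k=T_0+1}^B\P(k-1<K\le k)
\ \ge\ \frac{J_{T_0}}{T_0^2}+\sum_{k=T_0+1}^B\frac{J_k-J_{k-1}}{k^2}\\
&=\frac{J_B}{B^2}+\sum_{m=T_0}^{B-1}\frac{2m+1}{(m+1)^2}\cdot\frac{J_m}{m^2}\ \ge\ \alpha\Lambda .
\end{align*}

If the infimum equals $1/\Lambda$, both inequalities are equalities. The first then forces $K\in\{T_0,\dots,B\}$ almost surely. The second forces $J_m=m^2/\Lambda$ for all $m$. Together they give the weight distribution in \eqref{eq:star}.

For fixed masks, let $K$ be the weight of a uniformly chosen pixel. Use no noise at the pixels where both scenes saturate, and move both measurements to their midpoint elsewhere. This bounds $N(\Hv,T_0)$ by the right side of \eqref{eq:const}, and the rest of the argument is unchanged.

\textbf{Part (iii).} On the same two scenes, use the density $(1-\epsilon)m/B$. By \eqref{eq:chernoff},
\[
4V^*(T_0)/\nu^2\ge\E[K^2\ind\{K\le m\}]\ge(1-\epsilon)^2m^2-B^{-2}=(1-o(1))m^2 .
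\]
The argument of part (ii) now applies. \qed

\subsection{Proof of Corollary~\ref{cor:recovery}}

With probability at least $1-2\eta$, Theorem~\ref{thm:margin} holds for both matrices. The hypothesis implies $N(\Hv,T)>\sigma^2$. By Theorem~\ref{thm:blind}(i),
\[
N(\Hv^\star,T)\ge\frac{N(\Hv,T)-\xi}{\Lambda}-\xi>\frac{\sigma^2}\Lambda-2\xi .
\]
Hence \eqref{eq:csp} has error below $\Delta$ at the stated noise power. \qed

\section{Conclusion}

Under bounded noise added before clipping, the best Bernoulli density need not be monotone in the threshold or stay below one-half. For $\ln B\ll T_0\le B/2$, imposing both properties costs a factor $(1+o(1))\max\{4,B/T_0\}$ in noise margin on the worst class. Drawing the number of open frames from \eqref{eq:star} reduces the worst-case loss to $\Lambda\le1+2\ln(B/T_0)$ without any knowledge of the class. Against exchangeable binary masks, this constant is the best possible.

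These are worst-case statements, and they do not contradict the behavior observed on natural videos in~\cite{ZJsat}. We have not treated random noise, or competing masks adapted to individual pixels or frames. We also do not prove a matching upper bound for the equal-mean classes of Theorem~\ref{thm:rule}(iii).

\end{document}
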